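# From Types to Tails: A Short Proof of Sublinear Regret in the Pool Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the **pool** model of Cui, Jia and Lavastida, a seller posts prices from a set of size $k$ to $n$ customers, who check the price at Poisson times and leave after one purchase. Their main theorem states that a learn-then-earn policy has regret $\tilde O(p_1(kn)^{2/3})$, where $p_1$ is the highest price. Its proof rests on a new concentration inequality for dependent estimation errors. We give a short, self-contained proof that uses no concentration inequality. If customers are counted by **tails** (valuation at least $p_j$), then each estimation error is a single centered binomial variable, and its variance suffices. For the same policy we obtain regret at most $4p_1(kn)^{2/3}$, at every interaction rate. The argument also gives a short proof of their $1/k$ competitive ratio. One further standard step lowers the regret to $8p_1(k\ln 2k)^{1/3}n^{2/3}$.

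## 1. Introduction

A seller who does not know the demand has to experiment with prices. In the classical model of Gallego and van Ryzin (1994), customers arrive in a stream, so an experiment has no effect on who arrives later. Cui, Jia and Lavastida (2023), henceforth CJL, replaced the stream by a fixed pool of customers. There, every sale removes a customer of unobserved valuation, so experimenting changes the population being measured. CJL showed that regret sublinear in both $n$ and $k$ is still achievable. This paper gives an elementary proof of that theorem.

### 1.1. The Proof: An Informal Description

CJL estimate how many customers have valuation **exactly** $p_j$. Each estimate is corrected using all the earlier ones, so the errors appear to propagate down the price list. Most of their analysis is spent on controlling this propagation.

Consider instead the number of customers with valuation **at least** $p_j$. When the seller first posts $p_j$, some of these customers have already bought, and their number is known exactly. Each of the others now buys independently with a known probability. The error in this count therefore comes from one binomial draw, and nothing propagates. Moreover, the revenue of a markdown policy is a combination of these counts, with nonnegative weights summing to at most $p_1$. So only the largest of the $k$ errors matters, and we bound it by their Euclidean norm.

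### 1.2. Our Contributions

| Step | CJL | This paper |
|---|---|---|
| Optimality of markdowns | Exchange argument | Tail-sum formula |
| Error for one policy | Self-neutralizing property, conditional sub-gaussianity, inductive bound on the moment generating function, Chernoff bound | Not needed |
| Error for all policies | Basis of the policy space, union bound, integration of the tail | Summation by parts, binomial variance |
| Resulting regret | $\tilde O(p_1(kn)^{2/3})$ | $4p_1(kn)^{2/3}$ |

*Table 1. The two proofs compared. The notation $\tilde O$ hides polylogarithmic factors in $n$ and $k$.*

**1. A Short Proof of the Regret Bound.** We prove CJL's theorem with the same policy, estimator and benchmark; see Theorem 2. The whole proof consists of Section 3 and Sections 5.1–5.4, and it invokes no result of CJL.

**2. Two By-Products.** Neither is needed for Theorem 2.

- **(a) Optimal Competitive Ratio.** The formula in Section 3 also yields CJL's other headline result, the $1/k$ competitive ratio and its optimality; see Theorem 1.
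- **(b) Better Dependence on $k$.** With a different exploration time, the same policy has regret $O(p_1(k\ln 2k)^{1/3}n^{2/3})$; see Theorem 3. CJL asked whether their bound can be improved in $k$ or in $n$, and this answers the question for $k$.

### 1.3. Related Work

**1.3.1. The Pool Model.** The model, the policy and the estimator are due to CJL. An earlier version of their paper gave a $\tilde O(kn^{3/4})$ bound. We know of no proof of the $\tilde O((kn)^{2/3})$ bound other than theirs.

Two of our ingredients have counterparts in that proof. First, CJL consider the partial sums of the errors, and their self-neutralizing property says that these sums are conditionally centered. Second, their lemma "Basis of the Policy Space" is a form of the summation by parts that we use. They apply it after proving concentration for general weighted sums of the errors. We apply it first, and the dependence between the errors then becomes irrelevant.

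**1.3.2. Learning and Earning.** Pricing with unknown demand in the stream model was studied by Kleinberg and Leighton (2003) and Besbes and Zeevi (2009), among others. Like CJL, we follow the usual explore-then-commit outline, which balances the cost of exploring against the estimation error (Slivkins 2019, Chapter 1). Theorem 3 uses the standard exponential-moment method for an expected maximum (Boucheron et al. 2013, Section 2.5).

**1.3.3. Robust Pricing.** The time allocation in Theorem 1 is the price-skimming distribution of Eren and Maglaras (2010). The same constant appears in Ball and Queyranne (2009); see Ma et al. (2021) for the connection. The theorem for the pool model, and the idea of proving it by linearization, are due to CJL.

## 2. Formulation

An instance of the *unit-demand pool model* consists of a rate $\lambda>0$, prices $p_1>\dots>p_k>0$, and $n\ge1$ customers. Of these, $n_j$ have valuation $p_j$ and are said to be of *type $j$*. The customers *interact* with the seller at the times of independent Poisson processes of rate $\lambda$ on $[0,1]$. A customer buys at her first interaction at which the price is at most her valuation, and then leaves. Inventory is unlimited.

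A *policy* chooses the price at each time, knowing $\lambda$, $n$, the price set and the past sales. It is *detail-free* if it does not use $(n_j)$, and *detail-dependent* otherwise. It is *non-adaptive* if its price path is a deterministic measurable function of time. Let $\mathrm{OPT}$ be the best expected revenue of a non-adaptive policy that knows $(n_j)$.

**Definition 1 (Regret).** The *regret* of a policy is $\mathrm{OPT}$ minus the policy's expected revenue.

Throughout, we write $p_{k+1}=0$ and

$$q(u)=1-e^{-\lambda u},\qquad T=\Big\{\mathbf t\in\mathbb R_{\ge0}^k:\ \sum_j t_j=1\Big\}.$$

Thus $q(u)$ is the probability that a customer's Poisson process has a point in a given set of measure $u$. On $[0,\infty)$, the function $q$ is increasing, concave and $\lambda$-Lipschitz, with $q(0)=0$.

## 3. Detail-Dependent Policy

We first identify the benchmark. For $\mathbf t\in\mathbb R^k_{\ge0}$, the *markdown* $\mathbf t$ posts $p_1,\dots,p_k$ in this order, for durations $t_1,\dots,t_k$. Define $r_{k+1}=0$ and

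$$r_\ell(\mathbf t)=\sum_{j=\ell}^k(p_j-p_{j+1})\,q(t_\ell+\dots+t_j),\qquad \mathrm{Rev}(\mathbf t)=\sum_{\ell=1}^k n_\ell\, r_\ell(\mathbf t).\tag{1}$$

**Proposition 1 (Tail-Sum Formula).** *Suppose a deterministic price path spends total time $t_j$ at each price $p_j$. A type-$\ell$ customer who is present at its start pays at most $r_\ell(\mathbf t)$ in expectation, with equality if the path is the markdown $\mathbf t$. Consequently, $\mathrm{OPT}=\max_{\mathbf t\in T}\mathrm{Rev}(\mathbf t)$.*

*Proof.* Her payment $Y$ lies in $\{p_\ell,\dots,p_k,0\}$, so

$$Y=\sum_{j=\ell}^k(p_j-p_{j+1})\,\mathbf 1(Y\ge p_j).$$

For $Y\ge p_j$, she must interact while the price is in $\{p_\ell,\dots,p_j\}$. Her Poisson process has a point in this set of times with probability $q(t_\ell+\dots+t_j)$. Under a markdown such a point also suffices, because she can afford none of the earlier prices. ∎

Two properties can be read off from (1). First,

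$$p_1\ge r_1(\mathbf t)\ge\dots\ge r_k(\mathbf t)\ge0.\tag{2}$$

Indeed, $q\le1$, and passing from $\ell$ to $\ell+1$ deletes one nonnegative term and increases none of the others. Second, for $\mathbf t\in T$ and $\sigma\in[0,1]$,

$$\mathrm{Rev}(\mathbf t)-\mathrm{Rev}((1-\sigma)\mathbf t)\le p_1n\lambda\sigma,\tag{3}$$

since each argument of $q$ drops by at most $\sigma$. Taking $\sigma=1$ gives $\mathrm{OPT}\le p_1n\lambda$.

## 4. Non-Adaptive Detail-Free Policy

Formula (1) also shows what can be guaranteed without learning. This section is not used in Section 5. Let

$$C=\sum_{j=1}^k\Big(1-\frac{p_{j+1}}{p_j}\Big)\le k,\qquad t_j^\circ=\frac1C\Big(1-\frac{p_{j+1}}{p_j}\Big).$$

**Theorem 1 (Optimal Competitive Ratio; CJL).** *Fix $\lambda$, $n$ and the prices.*

*(a) For every $(n_j)$, the markdown $\mathbf t^\circ$ earns in expectation at least $1/C$ times as much as any policy, even an adaptive and detail-dependent one.*

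*(b) For every detail-free non-adaptive policy, there is an $(n_j)$ on which its expected revenue is at most $\frac{\lambda}{1-e^{-\lambda}}\cdot\frac{\mathrm{OPT}}{C}$.*

For $p_j=a^j$ with $0<a<1$, we have $C=k-(k-1)a$. Letting $a,\lambda\to0$ shows that the ratio $1/k$ cannot be improved. The proof places $q$ between two linear functions and is given in Appendix A.

## 5. Adaptive Detail-Free Policy

### 5.1. The Learn-then-Earn Policy

The following is CJL's learn-then-earn (LTE) policy, with all exploration times equal.

> **Algorithm 1 (LTE with exploration time $s\in(0,1/k]$).**
>
> 1. *Learn.* For $j=1,\dots,k$, post $p_j$ for time $s$ and record the number $D_j$ of sales.
> 2. *Estimate.* For $j=1,\dots,k$, set
> $$\widehat n_j=\frac{D_j}{q(s)}-\sum_{i<j}(\widehat n_i-D_i).\tag{4}$$
> 3. *Earn.* Choose $\widehat{\mathbf t}\in T$ maximizing $\widehat{\mathrm{Rev}}(\mathbf t)=\sum_j\widehat n_j\,r_j(\mathbf t)$. Run the markdown $(1-ks)\widehat{\mathbf t}$ in the remaining time.

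The maximizer exists by compactness, whatever the signs of the $\widehat n_j$. We can now state the main theorem.

**Theorem 2 (Sublinear Regret).** *Let $x=(kn)^{-1/3}$ and $s=\min\{x/\lambda,\,1/k\}$. On every instance, Algorithm 1 satisfies*

$$\mathrm{Regret}\le4p_1(kn)^{2/3}.$$

### 5.2. Key Component: Each Tail Error Is One Binomial

Define the *tail errors* and their maximum by

$$Z_j=\sum_{i\le j}(\widehat n_i-n_i),\qquad Z=\max_{1\le j\le k}|Z_j|.$$

Let $M_j\le n$ be the number of customers with valuation at least $p_j$ who are still present when the exploration of $p_j$ begins. Each of them buys during that exploration independently with probability $q(s)$. Hence, given the past, $D_j\sim\mathrm{Bin}(M_j,q(s))$.

**Lemma 1 (Tail Errors).** *For each $j$, we have $Z_j=D_j/q(s)-M_j$ and $\mathbb E[Z_j^2]\le n/(\lambda s)$.*

*Proof.* Everyone who bought before the exploration of $p_j$ has valuation above $p_j$. This gives the first identity below, and the second is (4) rearranged:

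$$\sum_{i\le j}n_i=M_j+\sum_{i<j}D_i,\qquad \sum_{i\le j}\widehat n_i=\frac{D_j}{q(s)}+\sum_{i<j}D_i.$$

Subtracting gives the formula for $Z_j$. By the variance of the binomial distribution,

$$\mathbb E[Z_j^2]=\mathbb E[M_j]\,\frac{1-q(s)}{q(s)}\le\frac{n}{e^{\lambda s}-1}\le\frac n{\lambda s}.\qquad∎$$

### 5.3. From Tail Errors to Regret

**Lemma 2 (Regret Decomposition).** *For every $s\in(0,1/k]$, Algorithm 1 satisfies*

$$\mathrm{Regret}\le2p_1\big(kn\lambda s+\mathbb E[Z]\big).$$

*Proof.* We start with the loss from estimation. For every $\mathbf t\in T$, summation by parts and (2) give

$$\big|\widehat{\mathrm{Rev}}(\mathbf t)-\mathrm{Rev}(\mathbf t)\big|=\Big|\sum_{j=1}^k\big(r_j(\mathbf t)-r_{j+1}(\mathbf t)\big)Z_j\Big|\le p_1Z.$$

Let $\mathbf t^\star$ maximize $\mathrm{Rev}$ on $T$. Then, on every sample path,

$$\mathrm{Rev}(\widehat{\mathbf t})\ \ge\ \widehat{\mathrm{Rev}}(\widehat{\mathbf t})-p_1Z\ \ge\ \widehat{\mathrm{Rev}}(\mathbf t^\star)-p_1Z\ \ge\ \mathrm{OPT}-2p_1Z.\tag{5}$$

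Now condition on the entire learning phase. This fixes $\widehat{\mathbf t}$ and the set of remaining customers, and it does not affect the law of later interactions. By Proposition 1, each remaining type-$\ell$ customer pays $r_\ell((1-ks)\widehat{\mathbf t})$ in expectation. Each of the $\sum_jD_j$ departed customers accounts for at most $p_1$ in $\mathrm{Rev}((1-ks)\widehat{\mathbf t})$. So the conditional expected revenue of the earning phase is at least

$$\mathrm{Rev}\big((1-ks)\widehat{\mathbf t}\big)-p_1\sum_jD_j\ \ge\ \mathrm{OPT}-2p_1Z-p_1kn\lambda s-p_1\sum_jD_j,$$

where we used (3) and (5). To finish, take expectations, use $\mathbb E[D_j]\le nq(s)\le n\lambda s$, and discard the nonnegative revenue of the learning phase. ∎

### 5.4. Proof of Theorem 2

If $\lambda<kx$, then $\mathrm{Regret}\le\mathrm{OPT}\le p_1n\lambda<p_1(kn)^{2/3}$. Otherwise $\lambda s=x$, and Lemma 1 gives

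$$\mathbb E[Z]\le\Big(\sum_{j=1}^k\mathbb E[Z_j^2]\Big)^{1/2}\le\sqrt{kn/x}=(kn)^{2/3}.\tag{6}$$

Since also $kn\lambda s=(kn)^{2/3}$, Lemma 2 yields $\mathrm{Regret}\le4p_1(kn)^{2/3}$. ∎

**Remark 1 (Computation).** If Step 3 is solved only up to an additive error $\delta$, then (5) and the regret bound lose at most $\delta$.

Step 3 can also be made a concave program. Write $N_j=\sum_{i\le j}n_i$ and $\widehat N_j=\sum_{i\le j}\widehat n_i\ge0$, and replace $\widehat N_j$ by $\max_{i\le j}\widehat N_i$. The resulting type estimates are nonnegative, so the objective is concave by (1). Since $N_j$ is nondecreasing in $j$, the new value still lies within $Z$ of $N_j$. Hence Lemma 2 holds unchanged.

### 5.5. Improving the Dependence on $k$

Inequality (6) pays a factor $\sqrt k$ for a maximum of $k$ variables. An exponential moment reduces this factor to order $\sqrt{\ln 2k}$, which gives the following.

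**Theorem 3 (Improved Regret).** *Let $x=\big(\ln(2k)/(k^2n)\big)^{1/3}$ and $s=\min\{x/\lambda,\,1/k\}$. On every instance, Algorithm 1 satisfies*

$$\mathrm{Regret}\le8p_1(k\ln 2k)^{1/3}n^{2/3}.$$

The proof again treats each $Z_j$ separately; see Appendix B.

## 6. Conclusion and Future Directions

Writing payments as tail sums identifies the best non-adaptive policy. Writing estimation errors as tail sums reduces the regret analysis to the variance of a binomial variable. Two of CJL's questions are not settled by this argument.

- **Dependence on $n$.** Theorem 3 has the same order as the usual explore-then-commit bound for $k$-armed bandits, up to logarithms. Can a policy that keeps learning achieve $\tilde O(p_1\sqrt{kn})$?
- **Repeat Purchases.** Lemma 1 relies on each sale removing exactly one customer from the tail being measured. What replaces it when a purchase only lowers the buyer's valuation?

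## Appendix A. Omitted Proof from Section 4

*Proof of Theorem 1.* For $\mathbf t\in T$, let

$$g_\ell(\mathbf t)=\sum_{j\ge\ell}(p_j-p_{j+1})(t_\ell+\dots+t_j)=\sum_{i\ge\ell}p_it_i.$$

Since $q(1)u\le q(u)\le\lambda u$ on $[0,1]$, formula (1) gives

$$q(1)\,g_\ell(\mathbf t)\le r_\ell(\mathbf t)\le\lambda\, g_\ell(\mathbf t).$$

Also, $g_\ell(\mathbf t^\circ)=\sum_{i\ge\ell}(p_i-p_{i+1})/C=p_\ell/C$.

(a) Under $\mathbf t^\circ$, a type-$\ell$ customer pays at least $q(1)p_\ell/C$ in expectation. Under any policy she pays at most $p_\ell$, and only if she interacts at least once. Her expected payment is therefore at most $q(1)p_\ell$. Summing over the customers proves (a).

(b) Let $w_1=1/p_1$ and $w_\ell=1/p_\ell-1/p_{\ell-1}>0$ for $\ell\ge2$. Since $\sum_{\ell\le i}w_\ell=1/p_i$, every $\mathbf t\in T$ satisfies

$$\sum_\ell w_\ell\, g_\ell(\mathbf t)=\sum_it_i=1.$$

Let $\mathbf t$ record the time that the given policy spends at each price. The identity holds for both $\mathbf t$ and $\mathbf t^\circ$, so some $\ell$ has $g_\ell(\mathbf t)\le g_\ell(\mathbf t^\circ)=p_\ell/C$. Let all customers have type $\ell$. By Proposition 1, the policy earns at most $n\lambda p_\ell/C$ in expectation, whereas the constant price $p_\ell$ earns $np_\ell\,q(1)$. ∎

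## Appendix B. Omitted Proof from Section 5

*Proof of Theorem 3.* Put $L=\ln(2k)$ and $B=(kL)^{1/3}n^{2/3}$, so that $knx=B$ and $nL/x=B^2$. We have $\mathrm{OPT}\le p_1n\min\{1,\lambda\}$, so the regret is at most $p_1B$ if $B\ge n$ or $\lambda<kx$.

Assume that neither holds. Then $\lambda s=x=B/(kn)<1$, and hence $q:=q(s)\ge x/2$. By Lemma 1, $qZ_j=D_j-qM_j$. For $|\theta|\le1$, the inequalities $1+y\le e^y$ and $e^\theta\le1+\theta+\theta^2$ give

$$\mathbb E\big[e^{\theta qZ_j}\mid M_j\big]=\big(1+q(e^\theta-1)\big)^{M_j}e^{-\theta qM_j}\le e^{qM_j(e^\theta-1-\theta)}\le e^{nq\theta^2}.$$

Take $\theta=B/n\in(0,1)$. By Jensen's inequality,

$$e^{\theta q\,\mathbb E[Z]}\le\sum_{j=1}^k\mathbb E\big[e^{\theta qZ_j}+e^{-\theta qZ_j}\big]\le2k\,e^{nq\theta^2}.$$

Taking logarithms,

$$\mathbb E[Z]\le\frac L{\theta q}+n\theta\le\frac{2nL}{Bx}+B=3B.$$

Lemma 2 now gives $\mathrm{Regret}\le2p_1(B+3B)=8p_1B$. ∎
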